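# Margin Bounds for Classifiers in High Dimensional Hilbert Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-margin classifiers are valued because the amount of data they need barely depends on the dimension. We ask whether this remains true when the margin is measured in a Hilbert metric. It does, at a price that is exponential in the radius of the data, and the exponent depends on the domain. Suppose that the data lie in a Hilbert ball of radius $R$, the margin is constant, and $m$ is large. Then the optimal number of mistakes has order $e^{2R}\log m$ in the simplex with $m$ facets and $e^{4R}\log m$ in the cube with $m$ facets. For $m\times m$ density matrices it has order $e^{3R}\log m$, up to a factor of $R$. No polytope or spectrahedron is worse than the cube, and no convex body achieves an exponent below $2$ without paying a power of its dimension. We also determine the dependence on the margin and obtain nearly optimal generalization bounds for the Hilbert SVM.

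## 1 Introduction

A binary classifier is trained on labeled points and judged on points that it has not seen. For hyperplanes in $\mathbb R^d$, the amount of training data needed is in general proportional to $d$. A large margin removes this dependence. If the data lie in a Euclidean ball of radius $R$ and can be separated with margin $\gamma$, then the perceptron makes $O((R/\gamma)^2)$ mistakes in any dimension [19]. The same quantity governs the sample complexity of the support vector machine (SVM) [6].

Data such as probability distributions, quantum states and correlation matrices are confined to a convex body. The Hilbert metric is a natural distance for them, since it magnifies differences near the boundary [18, 20]. Acharya, Gezalyan and Mount [1] showed that, in a polytope with $m$ facets, the hyperplane of maximum Hilbert margin can be approximated in time polynomial in the dimension. In this paper we ask what that margin buys. *How many examples are needed to learn a hyperplane of Hilbert margin $\gamma$ from data of Hilbert radius $R$?*

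As an example, consider the probability simplex. Its Hilbert geometry is isometric to a normed space resembling $\ell_\infty^m$ [12], which suggests the answer $(R/\gamma)^2\log m$. Every polytope with $m$ facets is a section of this simplex, which suggests that the simplex is the hardest case. Both guesses are wrong. The dependence on $R$ is exponential, and the simplex has the smallest possible exponent.

### 1.1 Related Work

Earlier work on the Hilbert SVM [1, 2] concerns running time. We know of no earlier statistical bound in terms of the Hilbert margin outside hyperbolic geometry, which is the case where the body is a ball. In that case, Chien et al. [10] gave a perceptron that makes at most $\sinh^2R/\sinh^2\gamma$ mistakes when the hyperplane passes through the center of the data. Tabaghi et al. [21] treat products of space forms. Ashlagi et al. [4] study margins in general metric and Banach spaces, for classifiers defined by distances or by linear functionals. Hilbert hyperplanes are not linear in the normed model of the simplex.

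Our upper bounds use standard tools: Littlestone's Winnow [16, 17], its matrix version [22, 24], and the update of Cesa-Bianchi, Mansour and Stoltz [9]. For polytopes they are close to the classical analyses of Winnow, once the margin has been expressed as in Lemma 4. The idea of deriving covering numbers from mistake bounds is due to Zhang [25]. What is new here is the separation of the three geometries, the exponent $3$ for density matrices, and the lower bounds.

### 1.2 Our Contributions

Let $\Omega\subset\mathbb R^d$ be a convex body, and let $B(o,R)$ be the Hilbert ball of radius $R$ about an interior point $o$. A finite labeled set is *$\gamma$-separable* if some hyperplane has every point on its correct side, at Hilbert distance at least $\gamma$. We study two quantities.

- $V=V_\Omega(o,R,\gamma)$ is the largest size of a subset of $B(o,R)$ that is *shattered*, meaning that all of its labelings are $\gamma$-separable.
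- $M=M_\Omega(o,R,\gamma)$ is the optimal worst-case number of mistakes of a deterministic online learner on $\gamma$-separable sequences in $B(o,R)$. The learner knows $\Omega,o,R,\gamma$, and must predict each label before seeing it.

An adversary can force a mistake on every point of a shattered set, so $V\le M$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to absolute constant factors. Throughout, $R\ge1$, $0<\gamma\le R$, and

$$\Phi_\kappa=e^{\kappa(R-\gamma)}\coth^2\gamma .$$

For $\gamma\le1$ we have $\Phi_\kappa\asymp e^{\kappa R}/\gamma^2$. Our main result is the following.

**Theorem 1.** *The following bounds hold up to absolute constant factors.*

| $\Omega$ | $\kappa$ | $M$ is at most | $V$ is at least |
|---|---|---|---|
| simplex with $m$ facets | $2$ | $\Phi_2\log m$ | $\Phi_2\log m$ |
| $m\times m$ density matrices | $3$ | $\Phi_3\log m$ | $\Phi_3\log m\,/\,(1+R-\gamma)$ |
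| cube with $m$ facets | $4$ | $\Phi_4\log m$ | $\Phi_4\log m$ |

*The upper bounds hold for all $m\ge2$ and all $o$. The last of them holds for every polytope with $m$ facets and every spectrahedron of size $m$. The lower bounds hold when $o$ is the barycenter and $m\ge C_0\Phi_\kappa^3$, where $C_0$ is an absolute constant.*

Some condition on $m$ is needed, since $V\le d+1$. Our second result applies to every hyperplane that has a large margin on the training set, and in particular to the output of the algorithm of [1].

**Theorem 2.** *Let $\Omega$ and $\kappa$ be as in the upper bounds of Theorem 1, and let $T=24e^{\kappa R}\coth^2\gamma\,\ln(2m)$. Draw $n$ independent examples from any distribution on $B(o,R)\times\{\pm1\}$. With probability at least $1-\beta$, every hyperplane that separates them with margin $\gamma$ has error probability at most*

$$\frac2n\Big(T\log_2(4n+1)+\log_2\frac2\beta\Big).$$

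Any learner needs $\gtrsim V/\varepsilon$ examples to reach a small error $\varepsilon$ [11]. So for $\gamma\le1$ and large $m$, the Hilbert SVM is optimal in these three geometries up to a factor of $\log n$ (of $R\log n$ for density matrices).

Our third result shows that exponential growth is unavoidable in every Hilbert geometry. Let $V^*_\Omega(R)=\max_oV_\Omega(o,R,1)$.

**Theorem 3.** *Let $\Omega\subset\mathbb R^d$ be any convex body.*

1. *For all $R\ge1$ we have $V_\Omega^*(R)\gtrsim\min(d,e^R)$. If $\Omega$ is centrally symmetric, then $V_\Omega^*(R)\gtrsim\min(d,e^{2R})$.*
2. *For every $\kappa\in[0,2)$ there is an $R\ge1$ with $V_\Omega^*(R)\gtrsim d^{(1-\kappa/2)^2}e^{\kappa R}$.*

Hence, for every family of polytopes or spectrahedra with $d\to\infty$ and $\log m=d^{o(1)}$, the best exponent in a bound of the form $e^{\kappa R}\log m$ lies between $2$ and $4$.

We leave two gaps open. One is the factor $1+R-\gamma$ for density matrices. The other is whether the bound $\min(d,e^{2R})$ holds without symmetry.

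## 2 Mathematical Preliminaries

We write $[k]=\{1,\dots,k\}$. For a Hermitian matrix $W$, let $W_+$ and $W_-$ be its positive and negative parts, let $|W|=W_++W_-$, and let $\|\cdot\|_1$ denote the trace norm. Throughout, $\delta=e^{-2R}$ and $\theta=\tanh\gamma$.

### 2.1 Hilbert Geometry

Let $\mathcal C\subset\mathbb R^{d+1}$ be the cone over $\Omega\times\{1\}$, and write $z\le z'$ if $z'-z\in\mathcal C$. A point $p$ is represented by any positive multiple $\hat p$ of $(p,1)$. Birkhoff's formula [7] for the Hilbert distance between interior points is

$$d_\Omega(p,q)=\tfrac12\ln\min\{b/a:\ a,b>0,\ a\hat p\le\hat q\le b\hat p\}.\tag{1}$$

Line segments are geodesics. By (1), an affine map from the interior of one body into the interior of another does not increase distances.

An oriented hyperplane $K$ is the zero set of a nonzero linear functional $f$ on $\mathbb R^{d+1}$, or equivalently of an affine function on $\mathbb R^d$. Its distance from $p$ is infinite if it misses the interior of $\Omega$. A point $p$ with label $y\in\{\pm1\}$ *has margin $\gamma$* if $yf(\hat p)>0$ and $d_\Omega(p,K)\ge\gamma$.

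### 2.2 Metric Balls and Hyperplanes

Define the *local norm* of $f$ at $p$ by

$$\|f\|_p=\max\{f(z):-\hat p\le z\le\hat p\}.$$

By (1), the ball $B(p,r)$ is represented by the vectors between $(1-\tanh r)\hat p$ and $(1+\tanh r)\hat p$. On these vectors $f$ takes exactly the values within $\|f\|_p\tanh r$ of $f(\hat p)$. So $K$ meets the ball if and only if $|f(\hat p)|\le\|f\|_p\tanh r$. Moreover, if $u$ and $v$ are nonnegative on $\mathcal C$, then $\|u-v\|_p\le u(\hat p)+v(\hat p)$. This gives the following.

**Lemma 4 (Margin).** *A labeled point $(p,y)$ has margin $\gamma$ if and only if $yf(\hat p)\ge\theta\|f\|_p$. This holds whenever $yf=u-v$, where $u$ and $v$ are nonnegative on $\mathcal C$ and $u(\hat p)\ge e^{2\gamma}v(\hat p)$.*

### 2.3 Matrix Formulation

We call $\Omega$ a *spectrahedron of size $m$* if there is a linear map $X(\cdot)$ into the $m\times m$ Hermitian matrices such that $\mathcal C=\{z:X(z)\succeq0\}$ and $X(z)\succ0$ in the interior of $\mathcal C$. For a polytope, $X(z)$ is the diagonal matrix of the $m$ facet functions. For the simplex, this map is onto the diagonal matrices. For the density matrices (positive semidefinite matrices of trace one), it is onto all Hermitian matrices, or all symmetric matrices in the real case.

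After conjugating by $X(\hat o)^{-1/2}$, we may assume that $X(\hat o)=I$. For $p\in B(o,R)$, scale $\hat p$ so that $X=X(\hat p)$ has largest eigenvalue $1$. Then (1) gives

$$\delta I\preceq X\preceq I .$$

Scale $f$ so that $\|f\|_o=1$. By the Hahn–Banach theorem, $f(z)=\operatorname{tr}(WX(z))$ for a Hermitian matrix $W$ with $\|W\|_1=1$. For the simplex and the density matrices we take $W$ in the image of $X(\cdot)$. In these two cases, substituting $X(z)=X^{1/2}ZX^{1/2}$ gives, under any scaling,

$$\|f\|_p=\|X^{1/2}WX^{1/2}\|_1.\tag{2}$$

The next lemma is the source of the three exponents.

**Lemma 5 (Second Moment).** *Let $\kappa=2$ for the simplex, $\kappa=3$ for the density matrices, and $\kappa=4$ for a general spectrahedron. Let $\lambda=\delta^{1-\kappa/2}$. For every $p\in B(o,R)$,*

$$\|f\|_p\ge\delta\qquad\text{and}\qquad\operatorname{tr}(|W|X^2)\le\lambda\|f\|_p .$$

*Proof.* The first inequality follows from $\hat p\ge\delta\hat o$. In general, $\operatorname{tr}(|W|X^2)\le1\le\delta^{-1}\|f\|_p$. In the simplex, (2) gives $\|f\|_p=\operatorname{tr}(|W|X)\ge\operatorname{tr}(|W|X^2)$. For density matrices,

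$$\operatorname{tr}(|W|X^2)\le\operatorname{tr}(X^{1/2}W\operatorname{sgn}W)\le\|X^{1/2}W\|_1\le\delta^{-1/2}\|X^{1/2}WX^{1/2}\|_1 .\qquad\square$$

## 3 Mistake Bounds

In this section we prove the upper bounds of Theorem 1. One algorithm serves all three cases, with different learning rates.

### 3.1 Overall Algorithm

For a point $p$, let $Y(p)=X\oplus(-X)$. The learner maintains a $2m\times2m$ Hermitian matrix $S$, initially zero, and uses the rate $\eta=\theta/(2\lambda)\le1/2$.

1. Given $p$, predict $+1$ if $\operatorname{tr}(e^SY(p))\ge0$, and $-1$ otherwise.
2. If the true label $y$ differs from the prediction, add $\log(I+\eta yY(p))$ to $S$.

The prediction is the sign of a linear function of $\hat p$. For a polytope all of the matrices are diagonal, and a round takes $O(md)$ time.

### 3.2 Analysis

Let $f$ separate the sequence with margin $\gamma$, and put $Q=W_+\oplus W_-$. Then $Q\succeq0$, $\operatorname{tr}Q=1$, and

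$$\operatorname{tr}(QY(p))=f(\hat p),\qquad\operatorname{tr}(QY(p)^2)=\operatorname{tr}(|W|X^2).$$

We use the potential

$$\Psi(S)=\ln\operatorname{tr}e^S-\operatorname{tr}(QS).$$

It starts at $\ln(2m)$. It is never negative, because the largest eigenvalue of $S$ lies between its two terms.

Consider a mistake, and write $Y=yY(p)$, so that $\operatorname{tr}(e^SY)\le0$. The Golden–Thompson inequality $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ [13] gives

$$\operatorname{tr}e^{S+\log(I+\eta Y)}\le\operatorname{tr}\big(e^S(I+\eta Y)\big)\le\operatorname{tr}e^S .$$

Since $\ln(1+t)\ge t-t^2$ for $|t|\le1/2$, Lemmas 4 and 5 give

$$\operatorname{tr}\big(Q\log(I+\eta Y)\big)\ge\eta yf(\hat p)-\eta^2\operatorname{tr}(|W|X^2)\ge(\eta\theta-\eta^2\lambda)\|f\|_p\ge\frac{\theta^2\delta}{4\lambda}.$$

So each mistake lowers $\Psi$ by at least this amount. As $\lambda/\delta=e^{\kappa R}$, we obtain the following.

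**Lemma 6.** *The algorithm makes at most $4e^{\kappa R}\coth^2\gamma\,\ln(2m)$ mistakes.*

For $\gamma\le1$ this is the bound of Theorem 1. For $\gamma>1$, first move each point a distance $\gamma-1$ along the segment toward $o$, stopping if it reaches $o$. The moved points lie in $B(o,R-\gamma+1)$. By the triangle inequality, each stays on its side of the hyperplane and has margin $1$. Hence

$$M_\Omega(o,R,\gamma)\le M_\Omega(o,R-\gamma+1,1)\lesssim\Phi_\kappa\log m .$$

**Remark 7 (Intuitive Description).** The hardest points have $|f(\hat p)|\approx\theta\delta$. The number of mistakes behaves like a second moment divided by the square of this signal. By Lemma 5, the second moment at such a point is at most about $\delta$, $\sqrt\delta$ and $1$ in the three cases. The next section shows that each of these values is attained on many points at once.

## 4 Constructing Shattered Sets

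We now prove the lower bounds of Theorem 1. We have $\Phi_\kappa\ge1$ and $m\ge C_0\Phi_\kappa^3$ with $C_0$ large. So any quantity below that is $\lesssim\Phi_\kappa^2$ is at most $m^{2/3}$.

### 4.1 Sign Vectors

The following is a standard use of the fourth moment method.

**Lemma 8.** *For every $\mu\in(0,1]$ there are integers $k\asymp\mu^{-2}$ and $J\le8k^2$, and signs $h_{ij}$ for $i\in[k]$, $j\in[J]$, with the following property. For every $\sigma\in\{\pm1\}^k$ there is a $g\in[-1,1]^J$ such that $\frac1J\sum_jh_{ij}g_j=\mu\sigma_i$ for all $i$.*

*Proof.* Let $k=\lfloor(\mu^{-2}+2)/3\rfloor$. There are $k$ four-wise independent unbiased signs $h_{1j},\dots,h_{kj}$ on a uniform probability space $[J]$ with $J\le8k^2$ [3]. For $c\in\mathbb R^k$, let $Z=\sum_ic_ih_{ij}$. Then $\mathbb EZ^2=\|c\|_2^2$ and

$$\mathbb EZ^4=3\|c\|_2^4-2\|c\|_4^4\le(3-2/k)\|c\|_2^4 .$$

By Hölder's inequality,

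$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac{\|c\|_1}{\sqrt{3k-2}}\ge\mu\|c\|_1 .$$

The left side is the support function of the convex set $\{(\frac1J\sum_jh_{ij}g_j)_i:g\in[-1,1]^J\}$. The right side is that of $[-\mu,\mu]^k$. So the first set contains the second. $\square$

### 4.2 The Cube

Let $\Omega=[-1,1]^{m/2}$ and $\rho=\tanh R$, so that $B(0,R)=\rho\,\Omega$. Apply Lemma 8 with

$$\mu=\frac{e^{2\gamma}-1}{e^{2R}-1}.$$

Then $k\asymp\Phi_4$. Let $\ell=\lfloor\frac13\log_2m\rfloor$, so that $J2^\ell\le m/2$. Index $J2^\ell$ of the coordinates by pairs $(j,\tau)\in[J]\times\{\pm1\}^\ell$. For $i\in[k]$ and $a\in[\ell]$, let $p_{i,a}$ have the value $\rho h_{ij}\tau_a$ in coordinate $(j,\tau)$, and $0$ in the remaining coordinates.

Given labels $\sigma_{i,a}$, let $g^a$ be the vector that Lemma 8 provides for $(\sigma_{i,a})_i$. Define a probability vector $w$ on the coordinates as follows: choose $j$ uniformly, and then choose the signs $\tau_a$ independently with means $g^a_j$. The function $f(z)=\langle w,z\rangle$ satisfies $f(p_{i,a})=\rho\mu\sigma_{i,a}$.

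Fix one of these points $p$, with label $y$. Let $E$ be the set of coordinates where $p$ equals $y\rho$. Its weight under $w$ is $(1+\mu)/2$. Define

$$v(z)=\frac1{1+\mu}\sum_{\iota\in E}w_\iota(1-yz_\iota),\qquad u=yf+v .$$

Clearly $v\ge0$ on $\Omega$. Also $u\ge0$ on $\Omega$, because $u$ is nondecreasing in each $yz_\iota$ and vanishes when all of them equal $-1$. Since $v(p)=(1-\rho)/2$,

$$\frac{u(p)}{v(p)}=1+\frac{2\rho\mu}{1-\rho}=1+\mu(e^{2R}-1)=e^{2\gamma}.$$

By Lemma 4 the point has margin $\gamma$. Thus $V\ge k\ell\gtrsim\Phi_4\log m$.

**Remark 9 (Sections).** The facet functions embed the cube isometrically in the simplex with $m$ facets, but the embedding does not preserve margins. Take $\gamma=1$ and $R$ large above. By Lemma 6, some labeling of these points has margin only $O(e^{-R})$ in the simplex, although it has margin $1$ in the cube.

**Remark 10 (Correlation Matrices).** Let $\Omega$ be the body of $2d\times2d$ correlation matrices. Reading off the entries $(1,2),(3,4),\dots$ maps $\Omega$ to the $d$-cube without increasing distances. The block-diagonal preimages of our points have eigenvalues in $[1-\rho,1+\rho]$, so they lie in $B(I,R)$. Correlation matrices therefore have exponent $4$, whereas normalizing by the trace gives exponent $3$.

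### 4.3 Block Matrices

The other two constructions share an outer layer. Let $\gamma_1=\max(\gamma,1)$, so that $\gamma_1\le R$ and $e^{R-\gamma_1}\asymp e^{R-\gamma}$. From now on, $k$, $J$ and $h_{ij}$ come from Lemma 8 with $\mu=\tanh\gamma/\tanh\gamma_1$. Thus $k\asymp\coth^2\gamma$.

**Lemma 11.** *Let $X_a^{\epsilon}$, for $a\in[N]$ and $\epsilon=\pm1$, be symmetric $r\times r$ matrices with spectrum in $[\delta,1]$. Let $W_\tau$, for $\tau\in\{\pm1\}^N$, be traceless symmetric $r\times r$ matrices with $\|W_\tau\|_1\le2$. Suppose that for some $\alpha,\nu>0$ and all $a,\epsilon,\tau$,*

$$\operatorname{tr}(W_\tau X_a^\epsilon)=\epsilon\tau_a\alpha,\qquad\big\|(X_a^\epsilon)^{1/2}W_\tau(X_a^\epsilon)^{1/2}\big\|_1\le\nu .$$

*Let $G$ be a positive integer such that*

$$\nu+2(G-1)\delta\le\alpha\coth\gamma_1.\tag{3}$$

*If $m\ge8k^2Gr$, then $V\ge GkN$ for the $m\times m$ density matrices. If all of the given matrices are diagonal, the same holds for the simplex.*

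*Proof.* We use block-diagonal matrices with $r\times r$ blocks indexed by $(b,j)\in[G]\times[J]$. For $(b,i,a)\in[G]\times[k]\times[N]$, define a point $X$ whose block $(b,j)$ is $X_a^{h_{ij}}$ for each $j$. On all other blocks, and on the unused coordinates, it equals $\delta I$. These points lie in $B(I,R)$.

Given labels $\sigma_{b,i,a}$, let $g^{b,a}$ be the vector that Lemma 8 provides for $(\sigma_{b,i,a})_i$. Let block $(b,j)$ of $W$ be $\frac1J\mathbb E\,W_\tau$, where the signs $\tau_a$ are independent with means $g_j^{b,a}$. Let $W$ vanish elsewhere. Its blocks are traceless, so at the point $(b,i,a)$,

$$\operatorname{tr}(WX)=\frac\alpha J\sum_jh_{ij}g_j^{b,a}=\alpha\mu\,\sigma_{b,i,a}.$$

By (2), convexity of the trace norm, and (3), the local norm at this point is at most $\nu+2(G-1)\delta\le\alpha\coth\gamma_1$. The ratio of $\alpha\mu$ to this bound is $\mu\tanh\gamma_1=\theta$, so Lemma 4 applies. $\square$

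### 4.4 The Simplex

Let $N=\lfloor\frac13\log_2m\rfloor$ and $r=2^N$, with coordinates indexed by $\tau\in\{\pm1\}^N$. Let $X_a^\epsilon$ be diagonal, with entry $1$ where $\tau_a=\epsilon$ and $\delta$ elsewhere. Let $W_\tau$ be diagonal, with entry $1$ at $\tau$, entry $-1$ at $-\tau$, and zeros elsewhere. Then $\alpha=1-\delta$ and $\nu=1+\delta$.

Take $G=\lfloor e^{2(R-\gamma_1)}\rfloor$. Both $G\delta$ and $\delta$ are at most $e^{-2\gamma_1}$, so

$$\frac{\nu+2(G-1)\delta}\alpha=1+\frac{2G\delta}{1-\delta}\le1+\frac{2e^{-2\gamma_1}}{1-e^{-2\gamma_1}}=\coth\gamma_1 .$$

Also $8k^2G\lesssim\Phi_2^2$ and $r\le m^{1/3}$. Lemma 11 gives $V\ge GkN\gtrsim\Phi_2\log m$.

### 4.5 Density Matrices

Let $L=\lfloor e^{2(R-\gamma_1)}/5\rfloor$. If $L=0$, then $\Phi_2\le\Phi_3\lesssim\Phi_2$ and the diagonal construction suffices. So assume that $L\ge1$.

To obtain the factor $\log m$, we let the points act on different factors of a tensor product. This device was used for matrix concentration inequalities in [5]. Let $\ell=1+\lfloor\frac13\log_{L+1}m\rfloor$ and $\mathcal H=(\mathbb R^{L+1})^{\otimes\ell}$, where each factor has the basis $e_0,\dots,e_L$. We work in $\mathcal H\oplus\mathcal H$, so $r=2(L+1)^\ell$.

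The indices are the pairs $a=(t,i)\in[\ell]\times[L]$, so $N=\ell L$. Let $U_a$ act as $e_ie_0^\top$ on factor $t$ and as the identity on the other factors. Since $U_aU_a^\top U_a=U_a$, the matrix

$$P_a^\epsilon=\frac12\begin{pmatrix}U_a^\top U_a&\epsilon U_a^\top\\ \epsilon U_a&U_aU_a^\top\end{pmatrix}$$

is an orthogonal projection. Put $X_a^\epsilon=\delta I+(1-\delta)P_a^\epsilon$.

For $\tau\in\{\pm1\}^N$, define the unit vectors

$$\psi=\bigotimes_{t=1}^\ell\frac1{\sqrt2}\Big(e_0+\frac1{\sqrt L}\sum_{i=1}^L\tau_{t,i}e_i\Big),\qquad\xi=(\psi,0),\qquad\zeta=(0,\psi),$$

and let $W_\tau=\xi\zeta^\top+\zeta\xi^\top$. Its nonzero eigenvalues are $1$ and $-1$. With $P=P_a^\epsilon$, a calculation in factor $t$ gives

$$\xi^\top P\xi=\frac14,\qquad\zeta^\top P\zeta=\frac1{4L},\qquad\xi^\top P\zeta=\frac{\epsilon\tau_a}{4\sqrt L}.$$

Write $X=X_a^\epsilon$. Since $\xi\perp\zeta$,

$$\operatorname{tr}(W_\tau X)=2\xi^\top X\zeta=\epsilon\tau_a\alpha,\qquad\text{where }\alpha=\frac{1-\delta}{2\sqrt L}.$$

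For any vectors $x$ and $x'$, the matrix $xx'^\top+x'x^\top$ has trace norm $2|x||x'|$. Setting $\delta'=\delta/(1-\delta)$, we obtain

$$\|X^{1/2}W_\tau X^{1/2}\|_1=2\sqrt{(\xi^\top X\xi)(\zeta^\top X\zeta)}=\alpha\sqrt{(1+4\delta')(1+4L\delta')}\le\alpha(1+4L\delta')=:\nu .$$

Take $G=\lfloor\sqrt L\rfloor$. Using $\delta\le e^{-2}$,

$$\frac{\nu+2(G-1)\delta}\alpha\le1+4L\delta'+4G\sqrt L\,\delta'\le1+8L\delta'\le1+\frac{8e^{-2\gamma_1}}{5(1-e^{-2})}\le1+2e^{-2\gamma_1}\le\coth\gamma_1 .$$

So (3) holds. The size condition also holds, because $16k^2G(L+1)\lesssim\Phi_3^2$ and $(L+1)^{\ell-1}\le m^{1/3}$. Lemma 11 gives

$$V\ge GkL\ell\gtrsim\frac{L^{3/2}\coth^2\gamma\,\log m}{\log(L+1)}\gtrsim\frac{\Phi_3\log m}{1+R-\gamma}.$$

This completes the proof of Theorem 1.

## 5 Extensions

In this section we treat the SVM itself, and then arbitrary convex bodies.

### 5.1 Generalization of the Hilbert SVM

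A mistake bound concerns one learner, whereas Theorem 2 concerns all hyperplanes of large margin. Given $f$, call a labeled point *good* if it has margin $\gamma$, and *bad* if $yf(\hat p)\le0$.

**Lemma 12.** *For every list of $2n$ labeled points in $B(o,R)$, there is a family of at most $(4n+1)^T$ sublists with the following property. For every $f$, some member of the family contains all of the bad points and none of the good points.*

*Proof.* Let $\eta=\theta/(6\lambda)$. Given $S$, let $H=e^S/\operatorname{tr}e^S$. The *score* of $(p,y)$ is $\operatorname{tr}(H(Y-\eta Y^2))$, where $Y=yY(p)$. Let $F(S)$ consist of the points with score at most $\theta\delta/4$. Fix $f$, start from $S=0$, and apply the following steps for as long as possible. We track the potential $\Psi$ of Section 3.2.

*If a good point is in $F(S)$, add $\log(I+\eta Y-\eta^2Y^2)$ to $S$.* By Golden–Thompson, $\ln\operatorname{tr}e^S$ grows by at most $\eta\theta\delta/4$. We have $\ln(1+t-t^2)\ge t-3t^2$ for $|t|\le1/6$. So by Lemmas 4 and 5, $\operatorname{tr}(QS)$ grows by at least $(\eta\theta-3\eta^2\lambda)\|f\|_p\ge\eta\theta\delta/2$.

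*If a bad point is not in $F(S)$, subtract $\eta Y$ from $S$.* By Golden–Thompson and $e^{-t}\le1-t+t^2$, the term $\ln\operatorname{tr}e^S$ falls by at least $\eta\theta\delta/4$. The term $\operatorname{tr}(QS)$ changes by $-\eta yf(\hat p)\ge0$.

Each step lowers $\Psi$ by at least $\eta\theta\delta/4$, so there are at most $T$ steps. The final $F(S)$ has the required property. It is determined by the sequence of steps, and there are $4n$ choices for each step. $\square$

Theorem 2 now follows by the usual double sampling argument [8]. Let $\varepsilon$ be the bound in the theorem, and note that $\varepsilon n\ge8$. Draw a second sample of size $n$. A hyperplane with error above $\varepsilon$ misclassifies at least $\varepsilon n/2$ of the new points with probability at least $1/2$.

Fix the $2n$ points, and swap corresponding points of the two samples independently at random. A fixed sublist with at least $\varepsilon n/2$ points avoids the first sample with probability at most $2^{-\varepsilon n/2}$. By Lemma 12, the probability that the theorem's conclusion fails is at most $2(4n+1)^T2^{-\varepsilon n/2}=\beta$.

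### 5.2 Arbitrary Convex Bodies

We prove Theorem 3 by showing that every body contains a configuration that behaves like one in a ball or like one in a simplex.

Apply an affine map so that the smallest ellipsoid containing $\Omega$ is the Euclidean unit ball. By John's theorem [15], there are unit vectors $x_j\in\Omega$ and weights $c_j>0$ with $\sum_jc_jx_jx_j^\top=I$. Vershynin [23, Theorem 3.1] showed that from any such decomposition one can select $N\ge d/2$ vectors $x_1,\dots,x_N$ such that

$$\Big|\sum_ia_ix_i\Big|\ge c_0|a|\quad\text{for all }a\in\mathbb R^N,\tag{4}$$

where $c_0\in(0,1]$ is an absolute constant.

Let $\hat x_i=(x_i,1)$, and let $\phi$ be the last coordinate of $\mathbb R^{d+1}$. Define

$$A=\inf\{\phi(q):q\ge\hat x_i\text{ for all }i\}\ \ge1.\tag{5}$$

If $\Omega$ is centrally symmetric, then $\Omega=-\Omega$, and $q=(0,2)$ shows that $A\le2$.

Put $t=1/(e^{2R}-1)$. Both constructions below use the following consequence of (1). If $q$ is interior to $\mathcal C$ and $0\le x\le q$, then $x+tq$ represents a point within distance $R$ of the point represented by $q$.

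**Lemma 13.** $V^*_\Omega(R)\gtrsim\min(d,e^{2R}/A)$.

*Proof.* Choose an interior $q$ that is feasible in (5) and has $\phi(q)\le2A$. Let $o$ be the point that it represents, and let $s=t\phi(q)$. The vector $\hat x_i+tq$ represents the point

$$p_i=\frac{x_i+so}{1+s}\in B(o,R).$$

Let $n=\min(N,\lfloor c_0^2/(25s)\rfloor)$. Since $V\ge1$ always, we may assume that $n\ge1$, and hence that $s\le1/25$.

Given labels $\sigma_1,\dots,\sigma_n$, inequality (4) provides a vector $w$ with $\langle w,x_i\rangle=\sigma_i$ for $i\in[n]$ and $|w|\le\sqrt n/c_0\le1/(5\sqrt s)$. Since $|o|\le1$,

$$\sigma_i\langle w,p_i\rangle\ge\frac{1-s|w|}{1+s},\qquad1-|p_i|^2\le\frac{4s}{(1+s)^2}.$$

In the Hilbert metric of the unit ball, which is the Klein model, the distance from $p_i$ to $w^\perp$ has hyperbolic sine

$$\frac{|\langle w,p_i\rangle|}{|w|\sqrt{1-|p_i|^2}}\ge\frac{1-s|w|}{2\sqrt s\,|w|}\ge2>\sinh1 .$$

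Distances in $\Omega$ are at least as large, so these $n$ points are shattered with margin $1$. Finally, $s\lesssim Ae^{-2R}$. $\square$

**Lemma 14.** $V^*_\Omega(R)\gtrsim\min(A,e^{2R})$.

*Proof.* The conic program (5) is strictly feasible. By duality, there are functionals $u_i$, nonnegative on $\mathcal C$, such that $\sum_iu_i=\phi$ and the numbers $a_i=u_i(\hat x_i)$ sum to $A$.

Let $n=\lfloor\min(A/100,\,1/(50t))\rfloor$, and assume again that $n\ge1$. Draw $2n$ indices $i_1,\dots,i_{2n}$ independently, choosing $i$ with probability $a_i/A$. Put $g_j=u_{i_j}/a_{i_j}$ and $z_j=\hat x_{i_j}$. Then $g_j(z_j)=1$, and for $j\ne l$,

$$\mathbb E\big[g_j(z_l)\mid i_l\big]\le\frac1A\sum_iu_i(z_l)=\frac1A .$$

Fix an outcome in which the sum of $g_j(z_l)$ over all pairs $j\ne l$ is at most $4n^2/A$. At least $n$ of the indices $l$ then satisfy

$$\sum_{j\ne l}g_j(z_l)\le\frac{4n}A\le\frac1{25}.$$

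Keep $n$ such indices and discard the rest.

Let $q$ be $\sum_lz_l$ plus an interior vector of $\mathcal C$ small enough that $\sum_jg_j(q)\le2n$. The points $\hat p_l=z_l+tq$ lie within distance $R$ of the point represented by $q$. Given labels $\sigma$, let $f=\sum_j\sigma_jg_j$. Then $\sigma_lf=u-v$, where $u$ is the sum of the $g_j$ with $\sigma_j=\sigma_l$ and $v$ is the sum of the others. We have

$$u(\hat p_l)\ge1,\qquad v(\hat p_l)\le\tfrac1{25}+2nt\le\tfrac2{25}<e^{-2}.$$

By Lemma 4, every point has margin $1$. $\square$

For part 1 of Theorem 3, use Lemma 14 if $A\ge e^R$ and Lemma 13 otherwise. In the symmetric case, use Lemma 13 with $A\le2$.

For part 2, put $b=\kappa/2$. At the radius with $e^{2R}=e^2A$, Lemma 14 gives $V_\Omega^*(R)e^{-\kappa R}\gtrsim A^{1-b}$. At the radius with $e^{2R}=e^2Ad$, Lemma 13 gives $V_\Omega^*(R)e^{-\kappa R}\gtrsim d^{1-b}A^{-b}$. The larger of these two bounds is at least their weighted geometric mean

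$$\big(A^{1-b}\big)^b\big(d^{1-b}A^{-b}\big)^{1-b}=d^{(1-b)^2}.$$

This proves Theorem 3.

## References

1. A. Acharya, A. H. Gezalyan, D. M. Mount. Classifiers in high dimensional Hilbert metrics. arXiv:2601.13410, 2026.
2. A. Acharya, A. H. Gezalyan, J. Vanecek, D. M. Mount, S. Arya. Support vector machines in the Hilbert geometry. *WADS*, 2025.
3. N. Alon, L. Babai, A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *J. Algorithms* 7, 1986.
4. Y. Ashlagi, R. Livni, S. Moran, T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.
5. A. S. Bandeira, M. T. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.* 234, 2023.
6. P. Bartlett, J. Shawe-Taylor. Generalization performance of support vector machines and other pattern classifiers. In *Advances in Kernel Methods*, 1999.
7. G. Birkhoff. Extensions of Jentzsch's theorem. *Trans. AMS* 85, 1957.
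8. A. Blumer, A. Ehrenfeucht, D. Haussler, M. K. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *J. ACM* 36, 1989.
9. N. Cesa-Bianchi, Y. Mansour, G. Stoltz. Improved second-order bounds for prediction with expert advice. *Mach. Learn.* 66, 2007.
10. E. Chien, C. Pan, P. Tabaghi, O. Milenkovic. Highly scalable and provably accurate classification in Poincaré balls. arXiv:2109.03781, 2021.
11. A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Inform. Comput.* 82, 1989.
12. P. de la Harpe. On Hilbert's metric for simplices. In *Geometric Group Theory*, Vol. 1, 1993.
13. S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.* 137, 1965. See also [14].
14. C. J. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.* 6, 1965.
15. F. John. Extremum problems with inequalities as subsidiary conditions. In *Courant Anniversary Volume*, 1948.
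16. N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Mach. Learn.* 2, 1988.
17. N. Littlestone. *Mistake Bounds and Logarithmic Linear-Threshold Learning Algorithms*. PhD thesis, UC Santa Cruz, 1989.
18. F. Nielsen, K. Sun. Clustering in Hilbert's projective geometry: the case studies of the probability simplex and the elliptope of correlation matrices. In *Geometric Structures of Information*, 2019.
19. A. B. J. Novikoff. On convergence proofs on perceptrons. *Symp. Math. Theory of Automata*, 1962.
20. D. Reeb, M. J. Kastoryano, M. M. Wolf. Hilbert's projective metric in quantum information theory. *J. Math. Phys.* 52, 2011.
21. P. Tabaghi, C. Pan, E. Chien, J. Peng, O. Milenkovic. Linear classifiers in product space forms. arXiv:2102.10204, 2021.
22. K. Tsuda, G. Rätsch, M. K. Warmuth. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *JMLR* 6, 2005.
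23. R. Vershynin. John's decompositions: selecting a large part. *Israel J. Math.* 122, 2001. Theorem numbering follows arXiv:math/9909110.
24. M. K. Warmuth. Winnowing subspaces. *ICML*, 2007.
25. T. Zhang. Covering number bounds of certain regularized linear function classes. *JMLR* 2, 2002.
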